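# Synchronization below the Minimum-Density Threshold in Networks of Piecewise-Smooth Systems via Staggered Discontinuous Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical piecewise-smooth systems can be synchronized by adding a sign-coupling layer to a diffusive one, with a gain inversely proportional to the minimum density of the added layer. On paths and rings, this gain is linear in the number $N$ of agents. We study how far it can be lowered by controllers whose links act equally and oppositely on their endpoints. The agents are fully actuated and Lipschitz, apart from bounded jumps across a fixed number of possibly moving surfaces transversal to a known direction. We stagger the switching points of the coupling by offsets that vanish with the synchronization error and can be computed in a distributed way. Global finite-time synchronization then holds on every connected graph with gain $O(\log N/b_{\min})$, where $b_{\min}$ is the edge connectivity. With two or more moving surfaces, every such controller needs gain $\Omega(1/b_{\min})$ in the worst case. For scalar agents, we also show that static attracting pairwise couplings cannot achieve this improvement, and that it forces a transient overshoot.

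## 1 Introduction

Relay circuits, mechanisms with dry friction and threshold models of neurons are described by *piecewise-smooth* (PWS) vector fields. In networks of such systems, diffusive coupling guarantees in general only a bounded synchronization error [3]. Coraggio, DeLellis and di Bernardo [1] proved that an additional layer of sign couplings gives global asymptotic synchronization. For jumps of size $m$, their sufficient gain is $m/\delta$, where $\delta$ is the *minimum density* of that layer. This gain is the amplitude that each link must be able to deliver, however small the error is. On a path, a ring, or two equal communities joined by a bridge, it is of order $mN$.

A simple argument suggests that this order cannot be improved. Suppose that $N_1$ agents lie on one side of a repelling switching surface, and the other $N_2$ on the opposite side. To stop the groups from separating, the links between them must carry a total flow $mN_1N_2/N$. For the worst cut, this is $m/(2\delta)$ per link. The argument uses only *reciprocity*: each link acts equally and oppositely on its endpoints, as currents and internal forces do.

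Later global results retain conditions of this kind. The extension to heterogeneous agents in [2] has a gain proportional to $1/\delta$. Li, Wang and Li [5] characterise consensus of the signum protocol under independent bounded disturbances by an optimisation over pairs of vertex sets. The master stability function of Dieci and Elia [4] concerns local stability along a periodic orbit. Leader-following schemes such as [6] avoid the cut argument by giving up reciprocity. We know of no earlier reciprocal protocol that handles repelling switching surfaces with a gain of smaller order than $m/\delta$.

In this paper, we show that the cut argument can be circumvented when the agents are identical and have few switching surfaces. The coupling can first spread the agents along a line, in an order that interleaves the two sides of every cut. A switching surface then splits both sides in almost the same proportion, so little flow is needed while the formation shrinks to a point. The idea is related to the smoothing of discontinuities by dither [7, 8] and to ordered dither in imaging [9], with the averaging taking place over the nodes of the graph.

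For fully actuated agents that are Lipschitz apart from jumps of size at most $m$ across a fixed number of surfaces transversal to a known direction, we obtain the following.

1. We give a time-invariant reciprocal protocol that achieves global finite-time synchronization on every connected graph with gain $O(m\log N/b_{\min})$, where $b_{\min}$ is the edge connectivity. It needs one global scalar, which a distributed estimator can supply.
2. We prove that, if at least two moving surfaces are allowed, every reciprocal controller needs gain at least $m/(2b_{\min})$. Edge connectivity therefore determines the optimal gain on every graph, up to a factor $O(\log N)$.
3. For scalar agents, we show that $m/(2\delta)$ is still a lower bound for static attracting pairwise couplings. For general reciprocal controllers, it is a lower bound on the product of link amplitude and overshoot.

We remove the logarithmic gap for double stars and dyadic square grids, but not for all graphs.

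## 2 Notation and description of the problem

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\operatorname{sign}$ acts componentwise. The first coordinate vector is $\mathbf i_1$. For states $x_1,\dots,x_N\in\mathbb R^n$, we write $\tilde x$ for their average and $e_i=x_i-\tilde x$ for the errors. A symbol without its node index, such as $e$, denotes the stacked vector.

The diffusive layer $\mathcal G=(\mathcal V,\mathcal E)$ and the discontinuous layer $\mathcal G_{\rm d}=(\mathcal V,\mathcal E_{\rm d})$ are connected, undirected, unweighted graphs on $N\ge2$ vertices. The algebraic connectivity of $\mathcal G$ is $\lambda_2$.

### 2.2 Problem description

We consider the network

$$
\dot x_i=f(x_i;t)+u_i,\qquad u_i=\sum_{j\ne i}\phi_{ij},\qquad \phi_{ij}=-\phi_{ji}, \tag{1}
$$

and call $\phi_{ij}$ the *flow* between $i$ and $j$.

Let $F(x;t)$ be the Filippov set of $f$ [16]. A *solution* is a locally absolutely continuous function with $\dot x_i-u_i\in F(x_i;t)$ for all $i$ and almost all $t$. Thus, each agent is a Filippov system driven by its own input. When the argument of a sign on a link is zero, its value may be any number in $[-1,1]$, used with opposite signs by the two endpoints. For the protocols proposed below, this includes all Filippov solutions of the closed loop, which exist for all $t\ge0$.

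A *reciprocal controller* is any causal rule that produces the flows from time and the state history, without access to $f$. It may be dynamic, centralised or set-valued. We require only that, when the terms $f(x_i;t)$ are replaced by piecewise-constant signals, solutions exist and can be continued for all $t\ge0$.

**Definition 1 (Gain).** A reciprocal controller *synchronizes a class $\mathscr F$ of vector fields with gain $\kappa$* if, for every $f\in\mathscr F$ and every solution,

- $e(t)\to0$;
- $\limsup_{t\to\infty}\|\phi_{ij}(t)\|_\infty\le\kappa$ for $ij\in\mathcal E_{\rm d}$;
- $\phi_{ij}(t)\to0$ for all other pairs.

The infimum of these gains over all reciprocal controllers is $\kappa^*$.

Diffusive flows vanish at synchronization, so the gain of the protocol in [1] is its discontinuous gain $c_{\rm d}$. Our problem is to determine $\kappa^*$.

## 3 Mathematical preliminaries

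### 3.1 Finite switching property

Fix $q,m>0$, $\theta\ge1$, an integer $k\ge1$ and a unit vector $v\in\mathbb R^n$.

**Definition 2 (Finite switching).** The class $\mathscr F$ consists of the locally bounded Borel fields $f$ for which there are scalar functions $h_1,\dots,h_k$ such that, for all $x,x',t,l$ and all $s\ge0$,

$$
|h_l(x;t)-h_l(x';t)|\le\theta\|x-x'\|,\qquad h_l(x+sv;t)-h_l(x;t)\ge s, \tag{2}
$$

$$
\|f(x;t)-f(x';t)\|\le q\|x-x'\|+m\,\chi(x,x';t). \tag{3}
$$

Here $\chi=0$ if $h_l(x;t)h_l(x';t)>0$ for every $l$, and $\chi=1$ otherwise.

Condition (2) makes $v$ uniformly transversal to the switching surfaces $\{h_l=0\}$, which may be curved and may move arbitrarily. Any finite family of fixed hyperplanes admits such a $v$ and $\theta$. For example, the relay system $Ax-B\operatorname{sign}(Cx)$ with scalar output $Cx$ belongs to $\mathscr F$ with $k=\theta=1$, $v=C^{\mathsf T}/\|C\|$, $m=2\|B\|$ and $q\ge\|A\|$.

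For fixed $t$, the set $\{\chi=0\}$ is open. Hence (3) also holds for any elements of $F(x;t)$ and $F(x';t)$.

Every $f\in\mathscr F$ is σ-QUAD$(I,qI,mI)$ in the sense of [1]. With identity inner coupling matrices, the thresholds of that paper are therefore $c^*=q/\lambda_2$ and $c_{\rm d}^*=m/\delta$.

### 3.2 Network notation and definitions

For $S\subseteq\mathcal V$, let $b(S)$ be the number of edges of $\mathcal G_{\rm d}$ with exactly one endpoint in $S$. Extrema over $S$ are taken over nonempty proper subsets. The edge connectivity and the minimum density are

$$
b_{\min}\triangleq\min_S b(S),\qquad \delta\triangleq\frac N2\min_S\frac{b(S)}{|S|(N-|S|)}.
$$

A set attaining $\delta$ is a *sparsest cut*. For $S,J\subseteq\mathcal V$, let

$$
\Delta(S,J)\triangleq|S\cap J|-\frac{|S||J|}{N}.
$$

A *ranking* is a numbering of the vertices by $1,\dots,N$. An *interval* is a set of consecutively ranked vertices.

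**Definition 3 (Cut discrepancy).** The cut discrepancy of a ranking is

$$
\eta\triangleq\max_S\ \max_{J\text{ interval}}\frac{|\Delta(S,J)|}{b(S)}.
$$

If $J$ ranged over all subsets, the maximum would be exactly $1/(2\delta)$, attained when $J=S$ is a sparsest cut. Table 1 shows the effect of restricting $J$ to intervals. The values of $\eta$ follow from Theorem 6 and Section 5.

**Table 1.** Minimum density and best cut discrepancy, for even $N$.

| Topology | $1/(2\delta)$ | Smallest $\eta$ |
|---|---|---|
| Path | $N/4$ | $\Theta(\log N)$ |
| Ring | $N/8$ | $\Theta(\log N)$ |
| Double star | $N/4$ | at most $1$ |
| Square grid, $N=4^r$ | at least $\sqrt N/4$ | at most $8$ |

## 4 Convergence results

Fix a ranking, identify each vertex with its rank, and set

$$
p_i\triangleq\frac{2i-N-1}{2N},\qquad M\triangleq\theta km,\qquad \bar\rho\triangleq\frac Mq.
$$

The *staggered protocol* applies the two layers of [1] to shifted states:

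$$
u_i=c\sum_{j:\,ij\in\mathcal E}(y_j-y_i)+c_{\rm d}\sum_{j:\,ij\in\mathcal E_{\rm d}}\operatorname{sign}(y_j-y_i), \tag{4}
$$

$$
y_i=x_i-\rho\,p_iv,\qquad \rho=\min\Big\{\sqrt{12/N}\,\|e\|,\ \bar\rho\Big\}. \tag{5}
$$

**Theorem 4.** *Every solution of network (1) under (4)–(5) synchronizes in finite time if*

*(a) $f\in\mathscr F$, and*

*(b) the gains satisfy*

$$
c\ge\frac{5q}{\lambda_2},\qquad c_{\rm d}>16M\eta. \tag{6}
$$

*The common motion is then a Filippov solution of the uncoupled agent. Moreover, if $\|e(0)\|\le\bar\rho\sqrt{N/12}$, then $\|e(t)\|\le4N^2\|e(0)\|$ for all $t\ge0$.*

The proofs of the results in this section are given in Section 6. Compared with [1], the diffusive threshold is five times larger, and $\eta$ replaces $1/\delta$ in the discontinuous one.

The only nonlocal signal in the protocol is $\rho$. It can be obtained from two average-tracking filters of the type introduced by Chen, Cao and Ren [12]. Give each edge of $\mathcal G_{\rm d}$ internal variables $z_{ij}=-z_{ji}\in\mathbb R^n$ and $\zeta_{ij}=-\zeta_{ji}\in\mathbb R$. With sums over neighbours in $\mathcal G_{\rm d}$, let

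$$
\begin{aligned}
\hat e_i&=\sum_jz_{ij},&\dot z_{ij}&=\gamma\operatorname{sign}(x_i-x_j-\hat e_i+\hat e_j),\\
\nu_i&=\|\hat e_i\|^2-\sum_j\zeta_{ij},&\dot\zeta_{ij}&=\gamma\operatorname{sign}(\nu_i-\nu_j),\\
y_i&=x_i-\rho_ip_iv,&\rho_i&=\min\Big\{\sqrt{12\max\{\nu_i,0\}},\ \bar\rho\Big\}.
\end{aligned} \tag{7}
$$

**Theorem 5.** *Under the hypotheses of Theorem 4, there is $\gamma^*$, depending only on the graphs, the gains and the parameters of $\mathscr F$, with the following property. For $\gamma>\gamma^*$, the distributed protocol (4), (7) synchronizes network (1) in finite time from all initial values of the states and internal variables.*

The constant $\gamma^*$ may grow with $N$. It acts only on internal variables and does not enter the amplitude of the flows.

Next, we show that every graph has a good ranking.

**Theorem 6.** *Every connected graph has a ranking with*

$$
\eta\le\min\Big\{4,\frac8{b_{\min}}\Big\}\lceil\log_2N\rceil.
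$$

*A ranking with $\eta\le4\lceil\log_2N\rceil$ can be built from a depth-first traversal of any spanning tree. On a path or a ring, every ranking has $\eta\ge c_0\log N-1$, for an absolute constant $c_0>0$.*

The following lower bound applies to all reciprocal controllers.

**Theorem 7.** *For the class $\mathscr F$,*

$$
\kappa^*\ge m\max_S\frac{\min\{\lfloor k/2\rfloor,|S|\}}{b(S)}\Big(1-\frac{|S|}N\Big). \tag{8}
$$

Take $S$ in (8) to be the smaller side of a minimum cut. Together with Theorems 4–6, this gives our main conclusion.

**Corollary 8.** *For every connected graph and every $k\ge2$,*

$$
\frac{m}{2b_{\min}}\ \le\ \kappa^*\ \le\ 128\,\theta k\,\lceil\log_2N\rceil\,\frac{m}{b_{\min}}.
$$

*The upper bound also holds for $k=1$, and every larger gain is achieved by a distributed protocol.*

For $k\ge2N$, (8) becomes $\kappa^*\ge m/(2\delta)$. The dependence on $\delta$ in [1] is thus unavoidable for the whole σ-QUAD class, and a bound on the number of surfaces is needed to improve it. Even with one surface, the minimum density limits what is possible in two ways.

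**Proposition 9.** *Let $n=1$ and $0<\kappa<m/(2\delta)$.*

*(i) Suppose $\phi_{ij}=\psi_{ij}(x_j-x_i)$, where the $\psi_{ij}$ are locally bounded Borel functions with $\psi_{ji}(-s)=-\psi_{ij}(s)$ and $s\psi_{ij}(s)\ge0$. Suppose that $\limsup_{s\to0}|\psi_{ij}(s)|$ is at most $\kappa$ on $\mathcal E_{\rm d}$ and zero for all other pairs. Then, for some constant $a$, the network with*

$$
f(x)=-qx+\frac m2\operatorname{sign}(x)+a \tag{9}
$$

*has a non-synchronous Filippov equilibrium.*

*(ii) Suppose a reciprocal controller uses only the edges in $\mathcal E_{\rm d}$, and $|\phi_{ij}|\le\kappa$ whenever the spread $\max_ix_i-\min_ix_i$ is at most $r_0>0$. Let $1<R<m/(2\kappa\delta)$ and $0<g\le r_0/R$. Then, for some $f\in\mathscr F$ with one moving switching point, the spread of some solution grows from $g$ to $Rg$.*

**Remark 10.** Part (i) covers the protocol of [1] with any diffusive layer and any diffusive gain, so a sharper analysis of that protocol could not give our improvement. Part (ii) shows that the worst-case overshoot factor is at least $m/(2\kappa\delta)$. On a path with logarithmic gain, this is of order $N/\log N$. Some growth with $N$ in the overshoot bound of Theorem 4 is therefore necessary.

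## 5 Examples

### 5.1 Crossing a bottleneck

A double star consists of two stars with $N/2$ vertices each, whose centres are joined by an edge. It has $\delta=2/N$. Rank the vertices alternately from the two stars.

In a tree, the indicator of any set $S$ is, up to an additive constant, a signed sum of $b(S)$ indicators of single-edge cuts. It therefore suffices to check those cuts. For every interval, a leaf gives $|\Delta|\le1$ and the bridge gives $|\Delta|\le1/2$. Hence $\eta\le1$.

Consider the autonomous relays (9), with $a$ unknown. By Proposition 9(i), the protocol of [1] needs $c_{\rm d}\ge mN/4$. The staggered protocol works with any $c_{\rm d}>16m$, for every $N$. For $N=10^4$, a necessary gain of $2500m$ is replaced by a sufficient gain of $17m$.

For general $k\ge2$, applying (8) to the bridge gives $\kappa^*\ge\frac m2\min\{\lfloor k/2\rfloor,N/2\}$. Theorem 4 and [1] give the matching upper bounds. Thus, for fixed $\theta$,

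$$
\kappa^*=\Theta\big(m\min\{k,N\}\big).
$$

### 5.2 Size-independent gain on a grid

Consider the $2^r\times2^r$ grid. Let a vertex have binary coordinates $\alpha_1\cdots\alpha_r$ and $\beta_1\cdots\beta_r$, most significant digit first. As in ordered dither [9], give it rank

$$
1+\sum_{j=1}^r(2\alpha_j+\beta_j)4^{j-1}.
$$

The ranks in a dyadic square $Q$ form a residue class modulo $N/|Q|$. Hence $|\Delta(Q,J)|\le1$ for every interval $J$.

Fix $S$. Let $d_Q=|S\cap Q|/|Q|$, and let $b_Q$ count the edges of the cut that lie inside $Q$. Telescoping over the dyadic squares gives

$$
\Delta(S,J)=\sum_{Q:\,|Q|>1}\ \sum_{Q'\text{ quadrant of }Q}\Delta(Q',J)\,(d_{Q'}-d_Q).
$$

Suppose the quadrants of $Q$ have side $s$. For two horizontally adjacent quadrants, a common row contributes at most $1/s$ to the difference of their densities. It contributes nothing unless it contains an edge of the cut. The same holds for columns, so $|d_{Q'}-d_Q|\le b_Q/s$. Summing over $s=1,2,4,\dots$ gives $|\Delta(S,J)|\le8b(S)$.

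Thus $\eta\le8$, and $\kappa^*=\Theta(m)$ for fixed $k\ge2$ and $\theta$. In contrast, cutting the grid in half shows that $m/\delta\ge m\sqrt N/2$.

## 6 Proofs

We first derive an inequality for a staggered group of agents, which takes the place of the agent-by-agent σ-QUAD estimate. We combine it with an asymmetric Lyapunov function to prove Theorems 4 and 5. We then construct the rankings and prove the lower bounds.

### 6.1 Preliminary lemmas and definitions

For vectors $\xi_1,\dots,\xi_N\in\mathbb R^n$ with zero sum, define

$$
T\triangleq\eta\sum_{ij\in\mathcal E_{\rm d}}\|\xi_i-\xi_j\|_1.
$$

The first lemma is a graph version of Koksma's inequality [10].

**Lemma 11.** *We have $\|\xi_i\|\le T$ for every $i$. For all $g_1,\dots,g_N\in\mathbb R^n$,*

$$
\Big|\sum_i\xi_i^{\mathsf T}g_i\Big|\le T\sum_{j=1}^{N-1}\|g_{j+1}-g_j\|. \tag{10}
$$

**Proof.** Let $z\in\mathbb R^N$ have zero sum, and put $S_\tau=\{i:z_i>\tau\}$. For an interval $J$,

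$$
\Big|\sum_{i\in J}z_i\Big|=\Big|\int_{\mathbb R}\Delta(S_\tau,J)\,d\tau\Big|\le\eta\int_{\mathbb R}b(S_\tau)\,d\tau=\eta\sum_{ij\in\mathcal E_{\rm d}}|z_i-z_j|.
$$

Applying this to each component gives $\|\sum_{i\in J}\xi_i\|\le T$. Singletons are intervals, which proves the first claim. The second follows from

$$
\sum_i\xi_i^{\mathsf T}g_i=\sum_{j=1}^{N-1}\Big(\sum_{i>j}\xi_i\Big)^{\mathsf T}(g_{j+1}-g_j).\qquad\square
$$

**Lemma 12.** *Let $f\in\mathscr F$ and $\rho>0$. Suppose $x_i=\tilde x+\rho p_iv+\xi_i$ and $w_i\in F(x_i;t)$. Then*

$$
\sum_i\xi_i^{\mathsf T}w_i\le\Big(q+\frac{4M}\rho\Big)\|\xi\|^2+(q\rho+6km)\,T. \tag{11}
$$

**Proof.** We omit $t$. Put $r_i=\tilde x+\rho p_iv$ and choose $g_i\in F(r_i)$. By (2), the function $s\mapsto h_l(\tilde x+sv)$ has a unique zero $a_l$, and

$$
|\rho p_i-a_l|\le|h_l(r_i)|. \tag{12}
$$

If $\chi(r_j,r_{j+1})=1$, then some $a_l$ lies in $[\rho p_j,\rho p_{j+1}]$. This happens for at most $2k$ indices $j$. By (3) and (10),

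$$
\sum_i\xi_i^{\mathsf T}g_i\le(q\rho+2km)T. \tag{13}
$$

Now let $z_i=\|\xi_i\|$ and $A_l=\{i:h_l(x_i)h_l(r_i)\le0\}$. By (3),

$$
\sum_i\xi_i^{\mathsf T}(w_i-g_i)\le q\|\xi\|^2+m\sum_{l=1}^k\sum_{i\in A_l}z_i. \tag{14}
$$

Fix $l$. For $i\in A_l$, we have $|h_l(r_i)|\le|h_l(r_i)-h_l(x_i)|\le\theta z_i$. Hence $|\rho p_i-a_l|\le\theta z_i$ by (12). For $\tau\ge0$, set

$$
S_\tau=\{i:z_i>\tau\},\qquad J_\tau=\{i:|\rho p_i-a_l|\le2\theta\tau\}.
$$

The set $J_\tau$ is a possibly empty interval with at most $4\theta\tau N/\rho+1$ elements. Each $i\in A_l$ belongs to $S_\tau\cap J_\tau$ for $z_i/2\le\tau<z_i$. Therefore, by Definition 3,

$$
\begin{aligned}
\sum_{i\in A_l}z_i&\le2\int_0^\infty|S_\tau\cap J_\tau|\,d\tau\\
&\le2\int_0^\infty\Big[|S_\tau|\Big(\frac{4\theta\tau}\rho+\frac1N\Big)+\eta\,b(S_\tau)\Big]d\tau\\
&=\frac{4\theta}\rho\|\xi\|^2+\frac2N\sum_iz_i+2\eta\sum_{ij\in\mathcal E_{\rm d}}|z_i-z_j|\\
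&\le\frac{4\theta}\rho\|\xi\|^2+4T.
\end{aligned}
$$

The last step uses $z_i\le T$ and $|z_i-z_j|\le\|\xi_i-\xi_j\|_1$. Substituting in (14) and adding (13) gives (11). $\square$

### 6.2 Proof of Theorem 4

#### 6.2.1 The Lyapunov function

Let $\alpha=\sqrt{N/12}$. A direct computation gives

$$
\sum_ip_i=0,\qquad\|p\|^2=\alpha^2-\frac1{12N}. \tag{15}
$$

Define

$$
V(e)\triangleq\inf_{0<r\le\bar\rho}\Big(\frac{\|e\|^2}r+\alpha^2r\Big)-2\sum_ip_iv^{\mathsf T}e_i.
$$

The infimum equals $2\alpha\|e\|$ if $\|e\|\le\alpha\bar\rho$, and $\|e\|^2/\bar\rho+\alpha^2\bar\rho$ otherwise. Thus $V$ is locally Lipschitz, $V(0)=0$, and

$$
V(e)\ge2(\alpha-\|p\|)\|e\|. \tag{16}
$$

The coefficient in (16) is positive by (15). Away from the origin, $V$ is continuously differentiable. With $\rho$ as in (5),

$$
\nabla_{e_i}V=\frac2\rho\,\xi_i,\qquad\xi_i\triangleq e_i-\rho p_iv.
$$

These vectors have zero sum, and $\xi_j-\xi_i=y_j-y_i$.

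#### 6.2.2 Negativity of $\dot V$

Assume $e\ne0$. Grouping the terms of (4) by edges gives

$$
\sum_i\xi_i^{\mathsf T}u_i\le-c\lambda_2\|\xi\|^2-\frac{c_{\rm d}}\eta T.
$$

This holds for every choice of the values of $\operatorname{sign}(0)$, so it covers sliding motion. Since $\sum_i\xi_i=0$, we have $\sum_i\xi_i^{\mathsf T}\dot e_i=\sum_i\xi_i^{\mathsf T}\dot x_i$. Using Lemma 12 with $q\rho\le M$ and $km\le M$, we obtain, for almost all such times,

$$
\frac\rho2\dot V\le\Big(q+\frac{4M}\rho-c\lambda_2\Big)\|\xi\|^2+\Big(7M-\frac{c_{\rm d}}\eta\Big)T. \tag{17}
$$

Let $P=\sum_ip_iv^{\mathsf T}\xi_i$. Lemma 11 gives $|P|\le T$ and $\|\xi\|^2\le NT^2$. By (5), $\|e\|^2\ge\alpha^2\rho^2$, with equality if $\rho<\bar\rho$. Expanding $\|e\|^2$ and using (15), we find

$$
\|\xi\|^2+2\rho P\ge\frac{\rho^2}{12N},\qquad\text{with equality if }\rho<\bar\rho. \tag{18}
$$

Put $\omega=NT/\rho$. Then (18) implies $\omega^2+2\omega\ge1/12$, so $\omega\ge1/25$.

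We bound the first term on the right of (17) in two cases.

- If $\rho=\bar\rho$, its coefficient is $5q-c\lambda_2\le0$.
- If $\rho<\bar\rho$, the bound $\|\xi\|^2\le NT^2$ and the equality in (18) give
$$
\frac{\|\xi\|^2}{\rho T}\le\min\Big\{\omega,\ 2+\frac1{12\omega}\Big\}\le\frac94.
$$
Since $q\le c\lambda_2$, the term is at most $9MT$.

In both cases,

$$
\dot V\le-\frac{2T}\rho\Big(\frac{c_{\rm d}}\eta-16M\Big)\le-\frac2{25N}\Big(\frac{c_{\rm d}}\eta-16M\Big)<0.
$$

The locally absolutely continuous function $V(e(t))$ thus decreases at least at a fixed rate wherever it is positive. It reaches zero in finite time and stays there.

The inputs sum to zero, so from then on $\dot{\tilde x}$ is an average of elements of the convex set $F(\tilde x;t)$. Hence $\tilde x$ is a Filippov solution of the uncoupled agent.

Finally, if $\|e(0)\|\le\alpha\bar\rho$, then $V(e(0))\le2(\alpha+\|p\|)\|e(0)\|$. The overshoot bound follows from (16) and

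$$
\frac{\alpha+\|p\|}{\alpha-\|p\|}=12N(\alpha+\|p\|)^2\le4N^2.\qquad\square
$$

### 6.3 Proof of Theorem 5

All constants in this proof depend only on the graphs, the gains and the parameters of $\mathscr F$.

Whatever the internal variables are, $0\le\rho_i\le\bar\rho$. The offsets and the sign terms therefore contribute bounded inputs. By (3) and (6), for some constant $K_0$,

$$
\frac12\frac d{dt}\|e\|^2\le-4q\|e\|^2+K_0\|e\|.
$$

So $\|e\|\le K_0/q$ after a finite time. From then on, (3) and (4) bound both $\|\dot e_i\|_\infty$ and $|\frac d{dt}\|e_i\|^2|$ by a constant $K_1$. Set $\gamma^*=NK_1$.

Suppose scalars $d_i$ satisfy

$$
\dot d_i=a_i(t)+\gamma\sum_{j:\,ij\in\mathcal E_{\rm d}}\operatorname{sign}(d_j-d_i),\qquad|a_i|\le K_1.
$$

Let $d^\circ$ be their deviation from their average. Connectedness gives $\sum_{ij\in\mathcal E_{\rm d}}|d_i-d_j|\ge\|d^\circ\|_\infty$, and hence

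$$
\frac12\frac d{dt}\|d^\circ\|^2\le-(\gamma-NK_1)\|d^\circ\|_\infty.
$$

For $\gamma>\gamma^*$, the $d_i$ therefore agree after a finite time.

Apply this first to each component of $e_i-\hat e_i$. These vectors sum to zero, so eventually $\hat e_i=e_i$. Apply it next to $\nu_i$, whose average is then $\|e\|^2/N$. After a further finite time, every $\rho_i$ equals $\rho$ in (5), and Theorem 4 applies. $\square$

### 6.4 Proof of Theorem 6

We use the following result of Hasanvand, which refines a theorem of Lovász, Thomassen, Wu and Zhang [14]. We state it only for even degrees.

**Lemma 13 ([13, Corollary 2]).** *Let $r\ge3$ be an integer, and let $H$ be a loopless $(3r-3)$-edge-connected multigraph with even degrees $d(i)$. Let $\pi(i)$ be integers with $\sum_i\pi(i)\equiv|E(H)|\pmod r$. Then $H$ has an orientation whose out-degrees satisfy*

$$
d^+(i)\equiv\pi(i)\pmod r,\qquad|d^+(i)-d(i)/2|\le r-1.
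$$

**Lemma 14.** *Every $A\subseteq\mathcal V$ of even size can be split into equal parts $A_+$ and $A_-$ such that, for all $S$,*

$$
\big||A_+\cap S|-|A_-\cap S|\big|\le\min\Big\{1,\frac3{b_{\min}}\Big\}\,b(S).
$$

**Proof.** We give one construction for each constant, and use the better one.

(i) Walk around a spanning tree in depth-first order, returning to the start. Assign the vertices of $A$ alternately to $A_+$ and $A_-$ at their first visits. Since $|A|$ is even, the assignment alternates cyclically. The walk uses every tree edge twice, so it has at most $b(S)$ cyclic stretches inside a nonempty proper set $S$. Each stretch contributes an imbalance of at most one.

(ii) Replace each edge of $\mathcal G_{\rm d}$ by 12 parallel edges. Apply Lemma 13 with

$$
r=4b_{\min},\qquad\pi(i)=d(i)/2+2b_{\min}\mathbf 1_A(i).
$$

The congruence condition holds because $|A|$ is even. The two conclusions force $d^+(i)-d(i)/2$ to be $\pm2b_{\min}$ on $A$ and zero elsewhere. Define $A_\pm$ by this sign.

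The net number of edges directed out of $S$ is $4b_{\min}(|A_+\cap S|-|A_-\cap S|)$, and its absolute value is at most $12b(S)$. This gives the bound. Taking $S=\mathcal V$ shows that the parts have equal size. $\square$

Construction (i), applied to a tree given by the recently announced strong thin tree theorem [15], would also give a constant of order $1/b_{\min}$. We do not use that result.

*Upper bound.* We halve recursively, as in van der Corput's construction [10]. Split $\mathcal V$ by Lemma 14, then split each part, and continue down to singletons. If a set has odd size, put one vertex aside, split the rest, and add that vertex to either part. This gives a binary tree of sets with depth $\lceil\log_2N\rceil$. Rank the vertices by the left-to-right order of its leaves.

Fix a nonempty proper set $S$, and put $C=\min\{2,4/b_{\min}\}$. A single vertex changes $\Delta(S,\cdot)$ by at most $1\le b(S)/b_{\min}$. Every split therefore satisfies

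$$
|\Delta(S,A_+)-\Delta(S,A_-)|\le Cb(S).
$$

Since $\Delta(S,\cdot)$ is additive,

$$
|\Delta(S,A_\pm)|\le\tfrac12|\Delta(S,A)|+\tfrac12Cb(S).
$$

Starting from $\Delta(S,\mathcal V)=0$, induction gives $|\Delta(S,A)|\le Cb(S)$ for every set in the tree. Every proper interval is a disjoint union of such sets, with at most two from each level below the root. Hence $\eta\le2C\lceil\log_2N\rceil$. Using only construction (i) gives the same conclusion with $C=2$.

*Lower bound.* Schmidt's theorem [11] states that, for any $N$ points in $[0,1)^2$, there is a box $[0,s)\times[0,s')$ in which the number of points differs from $Nss'$ by at least $c_1\log N$. Here $c_1>0$ is absolute.

Let the $j$-th vertex along the path or ring have rank $i_j$. Apply the theorem to the points $((j-1)/N,(i_j-1)/N)$. The box contains $|S\cap J|$ points, where $S$ consists of the first $\lceil Ns\rceil$ vertices and $J$ of the first $\lceil Ns'\rceil$ ranks. Moreover, $\big||S||J|/N-Nss'\big|\le2$ and $b(S)\le2$. Thus $2\eta\ge c_1\log N-2$. $\square$

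### 6.5 Proof of Theorem 7

Let a reciprocal controller synchronize $\mathscr F$ with gain $\kappa$. Fix $S$, and choose $A\subseteq S$ with $|A|=\min\{\lfloor k/2\rfloor,|S|\}$. Take a solution of

$$
\dot x_i=m\mathbf 1_A(i)\,\mathbf i_1+u_i
$$

under this controller. We show that it is also a solution for identical agents in $\mathscr F$.

Put $a_i(t)=v^{\mathsf T}x_i(t)$. Let $\varepsilon(t)$ be half the smallest nonzero value of $|a_i(t)-a_j(t)|$, or $1$ if there is none. Define

$$
f(x;t)=\begin{cases}m\mathbf i_1,&a_i(t)<v^{\mathsf T}x<a_i(t)+\varepsilon(t)\ \text{ for some }i\in A,\\0,&\text{otherwise.}\end{cases}
$$

This field is Borel and switches on at most $2|A|\le k$ hyperplanes normal to $v$. Hence $f\in\mathscr F$. It vanishes just below every level $a_i(t)$, so $0\in F(x_i(t);t)$ for all $i$. It equals $m\mathbf i_1$ just above $a_i(t)$ for $i\in A$, so $m\mathbf i_1\in F(x_i(t);t)$ for these agents. The controller sees the same state history, so $x$ is a solution of (1), and therefore $e\to0$.

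Let $Z=\sum_{i\in S}\mathbf i_1^{\mathsf T}e_i$. Flows within $S$ cancel, which gives

$$
\liminf_{t\to\infty}\dot Z\ge m|A|\Big(1-\frac{|S|}N\Big)-\kappa b(S).
$$

Since $Z\to0$, the right-hand side cannot be positive. $\square$

### 6.6 Proof of Proposition 9

Let $S$ be a sparsest cut and $b=b(S)$, so that $|S|(N-|S|)/N=b/(2\delta)$.

(i) Consider the locally Lipschitz function

$$
W(x)=\frac q2\|x\|^2-\frac m2\|x\|_1+\sum_{i<j}\int_0^{x_j-x_i}\psi_{ij}(s)\,ds.
$$

The integrals are nonnegative, so $W$ attains its minimum on $\{\sum_ix_i=0\}$ at some $x^*$. For $x_i=\varepsilon(\mathbf 1_S(i)-|S|/N)$ with small $\varepsilon>0$,

$$
W(x)\le\varepsilon b\Big(\kappa-\frac m{2\delta}\Big)+o(\varepsilon)<0.
$$

Thus $x^*\ne0$. Having zero sum, it is not synchronous.

By the necessary condition for a constrained minimum [17, Section 2.4], the Clarke gradient $\partial W(x^*)$ contains $a\mathbf 1$ for some $a$. With this $a$ in (9), the network's vector field is $-\nabla W+a\mathbf 1$ almost everywhere. Its Filippov set is $-\partial W+a\mathbf 1$, by the gradient formula [17, Theorem 2.5.1]. This set contains zero at $x^*$.

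(ii) Start from $x(0)=g\mathbf 1_S$ and let $Z=\sum_{i\in S}e_i$. Then $Z(0)=gb/(2\delta)$. Since $R<m/(2\kappa\delta)$, we can fix $\varepsilon>0$ so that

$$
D\triangleq\frac{Z(0)-N^2\varepsilon}{Rg}>\frac{\kappa b}m.
$$

Suppose that at some time the spread is below $Rg$ and $Z\ge Z(0)$. Sort the states as $x_{(1)}\le\dots\le x_{(N)}$, and let $J_j$ consist of the last $N-j$ agents in this order. Then

$$
Z=\sum_{j=1}^{N-1}\big(x_{(j+1)}-x_{(j)}\big)\,\Delta(S,J_j). \tag{19}
$$

Gaps shorter than $\varepsilon$ contribute at most $N^2\varepsilon$, and the gaps have total length below $Rg$. Some gap of length at least $\varepsilon$ therefore has $\Delta(S,J_j)\ge D$.

For the next $\varepsilon/(3(m+N\kappa))$ units of time, let $f$ equal $m$ above the midpoint of this gap and zero below it. Until the spread reaches $Rg$, all speeds are at most $m+N\kappa$. No agent can reach the switching point in that time, so

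$$
\dot Z\ge mD-\kappa b>0.
$$

If the spread has not reached $Rg$, the step can be repeated. It cannot be repeated forever, because $Z$ would grow without bound, whereas (19) gives $Z\le NRg$. $\square$

## 7 Conclusions

We studied identical, fully actuated PWS agents that are Lipschitz apart from bounded jumps across a fixed number $k\ge2$ of moving surfaces with a common transversal direction. For this class, the least gain of a reciprocal synchronizing controller is $m/b_{\min}$, up to a factor $O(\log N)$. Staggering the coupling lowers the gain of [1] from linear to logarithmic in $N$ on paths and rings. On double stars and dyadic square grids, it makes the gain independent of $N$. The cost is a transient overshoot, which Proposition 9 shows to be unavoidable already for scalar agents.

Two questions remain open. First, no ranking removes the logarithm from condition (6) on paths and rings, but we have not excluded that a different controller does. Second, Theorem 7 uses surfaces that move with the agents, and lets agents on a surface select their Filippov velocities independently. We have not proved the same lower bound for autonomous agents.

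## References

[1] M. Coraggio, P. DeLellis, M. di Bernardo. Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling. arXiv:1905.05863; *Automatica*, 129, 2021.

[2] M. Coraggio, P. DeLellis, M. di Bernardo. Distributed discontinuous coupling for convergence in networks of heterogeneous nonlinear systems. arXiv:2003.10348, 2020.

[3] P. DeLellis, M. di Bernardo, D. Liuzza. Convergence and synchronization in heterogeneous networks of smooth and piecewise smooth systems. *Automatica*, 56:1–11, 2015.

[4] L. Dieci, C. Elia. Master stability function for piecewise smooth Filippov networks. *Automatica*, 152:110939, 2023.

[5] M. Li, H. Wang, D. Li. From control to opinion dynamics: signum consensus protocol on arbitrary weighted directed graphs. arXiv:2509.06080, 2025.

[6] X. Yang, Z. Wu, J. Cao. Finite-time synchronization of complex networks with nonidentical discontinuous nodes. *Nonlinear Dynamics*, 73:2313–2327, 2013.

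[7] G. Zames, N. A. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 21:660–667, 1976.

[8] L. Iannelli, K. H. Johansson, U. T. Jönsson, F. Vasca. Averaging of nonsmooth systems using dither. *Automatica*, 42:669–676, 2006.

[9] B. E. Bayer. An optimum method for two-level rendition of continuous-tone pictures. *IEEE International Conference on Communications*, 1973.

[10] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[11] W. M. Schmidt. Irregularities of distribution, VII. *Acta Arithmetica*, 21:45–50, 1972.

[12] F. Chen, Y. Cao, W. Ren. Distributed average tracking of multiple time-varying reference signals with bounded derivatives. *IEEE Transactions on Automatic Control*, 57:3169–3174, 2012.

[13] M. Hasanvand. Modulo orientations with bounded out-degrees and modulo factors with bounded degrees. arXiv:1702.07039, 2017.

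[14] L. M. Lovász, C. Thomassen, Y. Wu, C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. *Journal of Combinatorial Theory, Series B*, 103:587–598, 2013.

[15] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, 2026.

[16] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[17] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
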